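\documentclass[preprint]{elsarticle}

\usepackage{amsmath, amssymb}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}[lem]{Fact}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}

\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Form}{{\textsc{Form}}}
\newcommand{\N}{{\mathbb{N}}}
\newcommand{\Ax}{{\mathbb{A}}}
\newcommand{\luk}{\L u\-ka\-sie\-wicz}
\DeclareMathOperator{\range}{ran}

\begin{document}

\begin{frontmatter}

\title{A short proof of the axiomatisation of pseudo-triangular bases of
fuzzy sets in {\L}ukasiewicz logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Codara, D'Antona and Marra proved that a finite family of continuous fuzzy
sets on $[0,1]$ is a pseudo-triangular basis exactly when it separates points
and, for a suitable numbering, its theory in \luk{} logic is axiomatised by a
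certain explicit finite set of formul\ae. We give a short proof that uses
neither min-convexity, nor the Hay--W\'ojcicki theorem, nor completeness with
respect to $[0,1]$. From logic we assume only soundness and completeness with
respect to arbitrary MV-chains. The passage from real numbers to chains is
made by Euclid's subtractive algorithm.
\end{abstract}

\begin{keyword}
\luk{} logic \sep Fuzzy sets \sep Pseudo-triangular bases \sep MV-chains \sep
Euclidean algorithm.

\MSC[2020] 03B50 \sep 03B52 \sep 06D35
\end{keyword}

\end{frontmatter}
\tableofcontents

\section{Prologue.}\label{s:intro}
Let $n>0$ be an integer, and let
\[
P=\{f_1,\ldots,f_n\}
\]
be a family of \emph{fuzzy sets}, which for us are continuous functions from
$[0,1]$ to $[0,1]$. These data stay fixed to the end of the paper.

\smallskip
Suppose that $x\in[0,1]$ is a speed, and that $f_1(x)$, $f_2(x)$, $f_3(x)$ are
the degrees to which it is slow, moderate, and fast. Some compound statements,
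such as ``not both slow and fast'', may then be fully true whatever $x$ is. In
general, the formul\ae\ of \luk{} logic with this property make up the
\emph{theory of $P$},
\begin{equation}\tag{*}\label{t:theta}
\Theta_P=\{\varphi(X_1,\ldots,X_n)\mid
\varphi(f_1(x),\ldots,f_n(x))=1\text{ for every }x\in[0,1]\}.
\end{equation}
How much of the shape of $P$ can be read off $\Theta_P$? Codara, D'Antona and
Marra studied this question for Ruspini partitions in G\"odel logic
\cite{ijar}, and then for triangular bases in \luk{} logic \cite{source}. The
main result of the latter paper, its Theorem~II, exhibits a finite set $\Ax$
of formul\ae\ such that $P$ is a pseudo-triangular basis if, and only if, $P$
is separating and, for a suitable numbering, $\Ax$ axiomatises $\Theta_P$.

Their proof, the only one known to us, has two main supports. One is a
geometric description of pseudo-triangular bases \cite[Theorem~I]{source},
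which is reached by way of normality and min-convexity. The other is the
Hay--W\'ojcicki theorem \cite[4.6.7]{cdm}: every $[0,1]$-valued consequence of
a finite set of formul\ae\ is derivable from that set. The proof of this in
\cite{cdm} rests in turn on Chang's completeness theorem and on piecewise
linear geometry.

\smallskip
We reprove the result, as Theorem~B of Section~\ref{s:axiom}, without either
support. The geometry is carried by the single function $g=\sum_j jf_j$, and
comes down to the fact that a continuous real injection on an interval is
monotone. As for the logic, a model of $\Ax$ in any MV-chain has the form
$(0,\ldots,0,\neg a,a,0,\ldots,0)$. Hence it suffices to know that a tautology
in \emph{one} variable holds in every MV-chain. This is Theorem~A of
Section~\ref{s:euclid}, which we prove directly by running Euclid's algorithm
on $a$ and $\neg a$. Sections~\ref{s:bases} and~\ref{s:luk} contain only
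definitions and background.

\smallskip
Several ingredients have earlier sources. The statement of Theorem~A is a
special case of the completeness theorem of Rose and Rosser \cite{rr} and
Chang \cite{chang}; see \cite{panti,cm} for later proofs, and Mundici and
Pasquetto \cite{mp} for a proof devoted to one variable. The reduction to
chains is Chang's. Our subtraction step is an algebraic form of the familiar
subdivision of Schauder hats at a Farey mediant; compare
\cite[Chapter~3]{cdm} and \cite{panti}. The economy here comes from performing
that step inside a chain, where it has only two equations to preserve, so that
no ordered group or triangulation need be built. The function $g$ is the usual
weighted average that recovers a number from its membership degrees; compare
\cite{pedrycz}. From \cite{source} we keep two ideas, and argue both afresh:
the description of the real models of $\Ax$, and the use of
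$\neg X_j\oplus\cdots\oplus\neg X_j$ to show that $f_j$ attains the value~$1$.

\section{Bases of fuzzy sets.}\label{s:bases}
Write $T_P(x)=(f_1(x),\ldots,f_n(x))$. We call $P$ \emph{separating} if the
map $T_P\colon[0,1]\to[0,1]^n$ is injective.

\begin{defn}\label{d:basis}
The numbering $f_1,\ldots,f_n$ is \emph{consecutive} if there are points
$0=t_1<\cdots<t_n=1$ such that, whenever $1\leq i<n$,
\begin{enumerate}
\item[\textit{a})] $f_i(t_i)=1$ and $f_i(t_{i+1})=0$;
\item[\textit{b})] every $f_j$ with $j\neq i,i+1$ vanishes on $[t_i,t_{i+1}]$;
\item[\textit{c})] $f_i+f_{i+1}=1$ on $[t_i,t_{i+1}]$;
\item[\textit{d})] $f_i$ and $f_{i+1}$ map $[t_i,t_{i+1}]$ bijectively onto
$[0,1]$.
\end{enumerate}
A \emph{pseudo-triangular basis} is a family that admits a consecutive
numbering.
\end{defn}

\begin{rem}
These are the notions used in \cite{source}. The definition of ``separating''
is printed there with set braces, but tuples are meant, and the proof there
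reads it as injectivity of $T_P$. Indeed, for a pseudo-triangular basis the
\emph{set} of values is $\{0,1\}$ both at $x=0$ and at $x=1$.
\end{rem}

\section{{\it Intermezzo}: \luk{} logic and MV-chains.}\label{s:luk}
Let $\Form_n$ consist of the formul\ae\ built from $X_1,\ldots,X_n$ and $\bot$
by means of $\neg$ and $\to$. We use the abbreviations
\begin{align*}
\alpha\oplus\beta&=\neg\alpha\to\beta, &
\alpha\odot\beta&=\neg(\alpha\to\neg\beta),\\
\alpha\vee\beta&=(\alpha\to\beta)\to\beta, &
\alpha\wedge\beta&=\neg(\neg\alpha\vee\neg\beta).
\end{align*}
For $S\subseteq\Form_n$, the \emph{deductive closure} $S^\vdash$ is the least
subset of $\Form_n$ that is closed under \textit{modus ponens} and contains
$S$ and all instances of
\begin{gather*}
\bot\to\alpha,\qquad \alpha\to(\beta\to\alpha),\qquad
(\alpha\to\beta)\to((\beta\to\gamma)\to(\alpha\to\gamma)),\\
(\alpha\vee\beta)\to(\beta\vee\alpha),\qquad
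(\neg\alpha\to\neg\beta)\to(\beta\to\alpha).
\end{gather*}

An \emph{MV-algebra} is a commutative monoid $(C,\oplus,0)$ with an involution
$\neg$ such that, with $1=\neg0$,
\[
a\oplus1=1,\qquad \neg(\neg a\oplus b)\oplus b=\neg(\neg b\oplus a)\oplus a.
\]
A formula $\varphi$ has a value $\varphi(c)$ at each $c\in C^n$, obtained by
reading $\bot$ as $0$ and $a\to b$ as $\neg a\oplus b$. We call $c$ a
\emph{model} of $S$ if $\varphi(c)=1$ for all $\varphi\in S$. Write $a\leq b$
for $\neg a\oplus b=1$. This is a lattice order with meet $\wedge$, it is
reversed by $\neg$, and $a\leq a\oplus b$ always holds \cite[\S1.1]{cdm}. The
last axiom gives at once
\begin{equation}\label{eq:diff}
a\leq b\quad\Longrightarrow\quad a\oplus\neg(\neg b\oplus a)=b.
\end{equation}
If the order is total, $C$ is an \emph{MV-chain}. The values in
(\ref{t:theta}) are computed in the MV-chain $[0,1]$, where
$a\oplus b=\min\{1,a+b\}$ and $\neg a=1-a$.

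Beyond these rudiments we import one result.

\begin{fact}\label{f:chains}
Let $S\subseteq\Form_n$ and $\varphi\in\Form_n$. Then $\varphi\in S^\vdash$
if, and only if, $\varphi(c)=1$ for every model $c$ of $S$ in every MV-chain.
\end{fact}

This is the Lindenbaum construction \cite[\S\S4.4, 4.6]{cdm} followed by
Chang's subdirect representation of MV-algebras by chains \cite[1.3.3]{cdm};
see also \cite[2.4.3]{hajek}. It does not supply real-valued countermodels. In
fact it holds for all $S$, whereas its analogue for the single chain $[0,1]$
fails for some infinite $S$ \cite[\S4.6]{cdm}.

\section{From real numbers to chains: Euclid's algorithm.}\label{s:euclid}
Fix an MV-chain $C$. Let $\N=\{0,1,2,\ldots\}$, order $\N^2$ coordinatewise,
and put $\varepsilon_1=(1,0)$, $\varepsilon_2=(0,1)$. A monoid homomorphism
$h\colon(\N^2,+)\to(C,\oplus)$ is freely determined by $h(\varepsilon_1)$ and
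$h(\varepsilon_2)$, and is order-preserving.

\begin{defn}
A \emph{frame} is a pair $(h,u)$, with $h$ such a homomorphism and
$(1,1)\leq u\in\N^2$, for which
\begin{equation}\label{eq:frame}
\neg h(v)=h(u-v)
\end{equation}
holds at $v=\varepsilon_1$ and at $v=\varepsilon_2$.
\end{defn}

Thus a frame cuts $1$ into finitely many pieces of two sizes. The second part
of the next lemma subtracts the smaller size from the larger.

\begin{lem}\label{l:frame}
Let $(h,u)$ be a frame.
\begin{enumerate}
\item[\textup{(1)}] We have $h(u)=1$, and \textup{(\ref{eq:frame})} holds for
all $v\in\N^2$ with $v\leq u$.
\item[\textup{(2)}] For one of the two maps $L(p,q)=(p+q,q)$ and
$L(p,q)=(p,p+q)$, there is a frame $(h',Lu)$ with $h'\circ L=h$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) Since $h(u)=\neg h(\varepsilon_1)\oplus h(\varepsilon_1)=1$, equation
(\ref{eq:frame}) holds at $v=(0,0)$. Suppose that it holds at $v$, and that
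$v+\varepsilon_k\leq u$. Put $a=h(\varepsilon_k)$ and
$b=h(u-v-\varepsilon_k)$, so that $\neg h(v)=b\oplus a$. As
$b\leq h(u-\varepsilon_k)=\neg a$, we have $a\leq\neg b$, and (\ref{eq:diff})
gives
\[
h(v+\varepsilon_k)=a\oplus\neg(b\oplus a)=\neg b.
\]
This is (\ref{eq:frame}) at $v+\varepsilon_k$.

(2) Put $a=h(\varepsilon_1)$ and $b=h(\varepsilon_2)$. Since $C$ is a chain,
by symmetry we may assume $a\leq b$. Take $L(p,q)=(p+q,q)$, and set
$h'(\varepsilon_1)=a$ and $h'(\varepsilon_2)=\neg(\neg b\oplus a)$. We have
$L\varepsilon_1=\varepsilon_1$ and
$L\varepsilon_2=\varepsilon_1+\varepsilon_2$, so $h'\circ L=h$ by
(\ref{eq:diff}). Moreover,
\begin{align*}
h'(Lu-\varepsilon_1)&=h(u-\varepsilon_1)=\neg a=\neg h'(\varepsilon_1),\\
h'(Lu-\varepsilon_2)&=h(u-\varepsilon_2)\oplus a=\neg b\oplus a
=\neg h'(\varepsilon_2).\qedhere
\end{align*}
\end{proof}

\begin{thmA}
Let $\psi$ be a formula in one variable that takes the value $1$ throughout
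$[0,1]$. Then $\psi(a)=1$ for every element $a$ of every MV-chain $C$.
\end{thmA}
\begin{proof}
For $(1,1)\leq u\in\N^2$, a \emph{$u$-term} is an expression $\tau$ built by
means of $\neg$ and $\to$ from \emph{atoms}, the atoms being the vectors
$v\in\N^2$ with $v\leq u$. A \emph{weight for $u$} is a linear form $\ell$ in
two variables with positive real coefficients and $\ell(u)=1$. Giving each
atom $v$ the value $\ell(v)$ yields a value $\tau[\ell]\in[0,1]$. Likewise, a
frame $(h,u)$ yields a value $\tau[h]\in C$. Call $\tau$ \emph{valid} if
$\tau[\ell]=1$ for all weights $\ell$ for $u$.

\smallskip
\noindent\textit{Claim. If $(h,u)$ is a frame and $\tau$ is a valid $u$-term,
then $\tau[h]=1$.}

\smallskip
The Claim suffices. Indeed, $u=(1,1)$, $h(\varepsilon_1)=a$,
$h(\varepsilon_2)=\neg a$ define a frame. Writing $\varepsilon_1$ for the
variable and $(0,0)$ for $\bot$ turns $\psi$ into a valid $u$-term $\tau$ with
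$\tau[h]=\psi(a)$.

We prove the Claim, for all frames at once, by induction on the number of
connectives in $\tau$. If $\tau$ is an atom $v$, pick any weight $\ell$. Then
$\ell(u-v)=0$, so $v=u$ and $h(v)=1$. Otherwise $\tau$ has a subterm $\neg v$
or $v\to w$, with $v,w$ atoms.

In the second case we may assume that $v$ and $w$ are comparable. For write
$v-w=(r,s)$, and suppose $rs<0$. Pass to the frame $(h',Lu)$ of
Lemma~\ref{l:frame}(2), and apply $L$ to every atom of $\tau$. This changes
neither the number of connectives nor the value in $C$. It preserves validity,
because $\ell\circ L$ is a weight for $u$ whenever $\ell$ is a weight for
$Lu$. And it raises the integer $rs$ to $rs+s^2$ or $rs+r^2$. After finitely
many such steps $rs\geq0$, which is comparability.

Now replace the chosen subterm by an atom:
\[
\neg v\ \rightsquigarrow\ u-v,\qquad\qquad
(v\to w)\ \rightsquigarrow\
\begin{cases}u&\text{if }v\leq w,\\ u-v+w&\text{if }w\leq v.\end{cases}
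\]
No value $\tau[\ell]$ changes, since $\neg\ell(v)=\ell(u-v)$ and
$\ell(v)\to\ell(w)=\min\{1,\ell(u-v+w)\}$. Nor does $\tau[h]$ change: by
Lemma~\ref{l:frame}(1), $\neg h(v)=h(u-v)$ and $h(v)\to h(w)=h(u-v+w)$, and
the latter equals $1=h(u)$ if $v\leq w$. The new term is valid and has fewer
connectives, so the induction hypothesis applies.
\end{proof}

\section{How to recognise a basis from its theory.}\label{s:axiom}
The set $\Ax\subseteq\Form_n$ of \cite{source} consists of the formul\ae
\begin{align*}
\rho&=X_1\oplus\cdots\oplus X_n,\\
\alpha_{ij}&=\neg(X_i\odot X_j)&&(|i-j|=1),\\
\beta_{ij}&=\neg(X_i\wedge X_j)&&(|i-j|>1),
\end{align*}
where $1\leq i,j\leq n$. For $1\leq i<n$ and $a$ in an MV-chain, let
\[
E_i(a)=(0,\ldots,0,\neg a,a,0,\ldots,0)
\]
be the $n$-tuple with $\neg a$ in place $i$ and $a$ in place $i+1$. For the
chain $[0,1]$, the following is \cite[Lemma~6.1]{source}.

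\begin{lem}\label{l:models}
If $n\geq2$, the models of $\Ax$ in an MV-chain $C$ are exactly the tuples
$E_i(a)$ with $1\leq i<n$ and $a\in C$.
\end{lem}
\begin{proof}
In a chain $\wedge$ is the minimum. So $c\in C^n$ satisfies all the $\beta$'s
exactly when it vanishes outside two adjacent places $i,i+1$. For such a $c$,
the formula $\rho$ says $\neg c_{i+1}\leq c_i$, while $\alpha_{i,i+1}$ and
$\alpha_{i+1,i}$ both say $c_i\leq\neg c_{i+1}$. Every other $\alpha$ holds
because one of its arguments is $0$.
\end{proof}

\begin{thmB}[{\cite[Theorem~II]{source}}]
For a family $P$ of $n>0$ continuous fuzzy sets on $[0,1]$, these conditions
are equivalent.
\begin{enumerate}
\item[i\textup{)}] $P$ is a pseudo-triangular basis.
\item[ii\textup{)}] $P$ is separating, and $\Theta_P=\Ax^\vdash$ for some
numbering of $P$.
\end{enumerate}
When they hold, the numberings with $\Theta_P=\Ax^\vdash$ are precisely the
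consecutive ones and their reverses.\footnote{The choice of numbering is tacit
in \cite{source}. It does matter: if $n=3$ and the middle member of a basis is
named $f_1$, then $\beta_{13}\notin\Theta_P$.}
\end{thmB}
\begin{proof}
For $n=1$ both conditions fail: \textit{i}) would require $0=t_1=1$, and
$\rho\in\Theta_P$ would make $f_1$ constant. Let $n\geq2$, and let $H$ be the
set of models of $\Ax$ in $[0,1]$. By Lemma~\ref{l:models}, $H$ is unchanged
when the order of the coordinates is reversed. The map
$\sigma(c)=\sum_j jc_j$ satisfies
\begin{equation}\label{eq:sigma}
\sigma(E_i(a))=i+a.
\end{equation}
Since $E_i(1)=E_{i+1}(0)$, it is a bijection from $H$ onto $[1,n]$. Put
$g=\sigma\circ T_P=\sum_j jf_j$.

\medskip
\textit{i}) $\Rightarrow$ \textit{ii}). Take a consecutive numbering. On
$[t_i,t_{i+1}]$ we have $T_P(x)=E_i(f_{i+1}(x))$ by \textit{b}) and
\textit{c}), so $\range T_P=H$ by \textit{d}). By (\ref{eq:sigma}), $g$ maps
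$[t_i,t_{i+1}]$ bijectively onto $[i,i+1]$, and by \textit{a}) it sends $t_i$
to $i$ and $t_{i+1}$ to $i+1$. Hence $g$ is injective, and $P$ is separating.

For $\varphi\in\Form_n$ and $1\leq i<n$, let
$\varphi_i(X)=\varphi(\bot,\ldots,\bot,\neg X,X,\bot,\ldots,\bot)$, with
$\neg X$ in place $i$, so that $\varphi_i(a)=\varphi(E_i(a))$. Then
\begin{align*}
\varphi\in\Theta_P
&\iff\text{each $\varphi_i$ is $1$ on $[0,1]$}
&&\text{(as $\range T_P=H$)}\\
&\iff\text{each $\varphi_i$ is $1$ on every MV-chain}
&&\text{(Theorem A)}\\
&\iff\varphi\in\Ax^\vdash
&&\text{(Lemma~\ref{l:models}, Fact~\ref{f:chains}).}
\end{align*}
These equivalences use only $\range T_P=H$, so they hold for the reverse
numbering too.

\medskip
\textit{ii}) $\Rightarrow$ \textit{i}). Take any numbering with
$\Theta_P=\Ax^\vdash$. Each $f_j$ attains the value $1$. Otherwise, by
compactness, $f_j\leq1-1/k$ for some integer $k\geq1$, and the $k$-fold sum
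$\neg X_j\oplus\cdots\oplus\neg X_j$ lies in $\Theta_P=\Ax^\vdash$. But this
formula has value $0$ at the $j$th unit vector, which is a model of $\Ax$,
against Fact~\ref{f:chains}.

Since $\Ax\subseteq\Theta_P$, we have $\range T_P\subseteq H$. As $P$ is
separating, $g\colon[0,1]\to[1,n]$ is a continuous injection, hence strictly
monotone. Reversing the numbering preserves $\range T_P\subseteq H$ and turns
$g$ into $n+1-g$, so we may assume that $g$ increases. Choose $t_j$ with
$f_j(t_j)=1$. Then $T_P(t_j)\in H$ is the $j$th unit vector, so $g(t_j)=j$,
and therefore $0=t_1<\cdots<t_n=1$. Thus $g$ maps $[t_i,t_{i+1}]$ bijectively
onto $[i,i+1]$. By (\ref{eq:sigma}) and the injectivity of $\sigma$ on $H$,
\[
T_P(x)=E_i(g(x)-i)\qquad\text{for }x\in[t_i,t_{i+1}].
\]
Reading off the coordinates gives \textit{a})--\textit{d}).
\end{proof}

\section{Epilogue.}\label{s:further}
A reader who grants Chang's completeness theorem may take Theorem~A from it
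and skip Section~\ref{s:euclid}; the whole proof is then
Section~\ref{s:axiom}. We have proved Theorem~A because it is part of the
content of Theorem~B. To see this, take $f_1(x)=1-x$ and $f_2(x)=x$. If $\psi$
is $1$ throughout $[0,1]$, then $\psi(X_2)\in\Theta_P=\Ax^\vdash$, and
evaluation at the model $(\neg a,a)$ gives $\psi(a)=1$ in any MV-chain. So
completeness in one variable is exactly the amount of real-valued completeness
that the axiomatisation requires, however large $n$ may be.

\smallskip
The characterisation of pseudo-triangular bases by normality and min-convexity
in \cite[Theorem~I]{source} is of independent interest, and has been neither
used nor reproved here. Finally, both halves of our argument are
one-dimensional: one orders the models of $\Ax$ along a line, and the other
compares just two sizes. We make no claim about the bases on higher-dimensional
cubes discussed at the end of \cite{source}.

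\end{document}
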